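# Sharp orders of the parameter error for a quasilinear state equation in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite element discretization of strongly convex least-squares parameter estimation for a quasilinear equation on the three-dimensional unit cube. The flux is a small analytic perturbation of the identity, and sources and observations lie in $L^2$. For linear equations the parameter error is quadratic in the energy errors. We show that this property is lost. For linear elements on uniform meshes the sharp order is $h^{4/3}$, and $h^{5/3}$ if the measurements are fitted exactly, while products of residual estimators can be $O(h^2)$. Adaptivity does not restore the doubling of rates. For a class of one-parameter problems whose data are approximable at rate $s\ge1/3$, we consider deterministic methods that inspect the source on $N$ elements and then take $N$ linear measurements of it. Their best worst-case error is of order $N^{-\max\{s+1/3,\,4s/3\}}$, compared with $N^{-2s}$ for adaptive finite elements in the linear case.

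**Keywords.** Parameter estimation, quasilinear equations, adaptive finite element methods, lower bounds.

## 1. Introduction

We study the identification of a parameter $p\in\mathbb R^{n_Q}$ in

$$-\operatorname{div}\sigma(\nabla u)=b(p)\ \text{ in }\Omega=(0,1)^3,\quad u=0\ \text{ on }\partial\Omega,\qquad \sigma(\xi)=\Big(1+\varepsilon\frac{|\xi|^2}{1+|\xi|^2}\Big)\xi. \tag{1.1}$$

Here $b\in C^1(\mathbb R^{n_Q};L^2(\Omega))$, and $\varepsilon>0$ is small and fixed. Given $g_i\in L^2(\Omega)$ and measurements $C_i^D$, the parameter $p^*$ minimizes

$$\hat J(p)=\frac12\sum_{i=1}^{n_Z}R_i(p)^2+\frac{\alpha_{\rm LS}}2\|p\|^2,\qquad R_i(p)=\int_\Omega g_i\,u(p)-C_i^D. \tag{1.2}$$

We denote the finite element counterparts by $\hat J_h$ and $p_h^*$.

For linear state equations, Becker, Innerberger and Praetorius [2] bound $\|p^*-p_h^*\|$ by a product of energy errors. Their adaptive method converges like $N^{-2s}$ when states and adjoints can be approximated like $N^{-s}$ with $N$ elements. Goal functionals of semilinear equations behave in the same way [3]. Becker [1] extends the product structure to monotone nonlinear equations. He bounds the error in $\nabla\hat J$ by a quadratic expression in residual estimators and uses it to steer and stop a gradient method. Rates in terms of unknowns are left open.

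Besides monotonicity and Lipschitz continuity, the proofs in [1] use a Lipschitz constant $C_a'$ of the linearized operator with respect to the energy norm. For (1.1) this constant is infinite, as one sees by concentrating a gradient of size one on a small ball. Since the linearization remainder is formally of higher order [4], this might seem to be a technical matter. We show that it is not, and determine what replaces the quadratic behavior.

For linear elements on uniform meshes and strongly convex $\hat J$, the parameter error is $O(h^{4/3})$, and $O(h^{5/3})$ if the residual vanishes (Theorem 3.1). Both orders are sharp, already for one parameter and a condition number close to one (Theorem 4.1). For generic sources and observations in an open set, they are attained up to a logarithm along a sequence of meshes on which the estimator of [1] is $O(h^2\log^2h)$. The stopping test of [1] then accepts parameters that miss its tolerance. A reliable estimator exists with the power $4/3$ in place of $2$, and this power is optimal. Finally, Theorem 5.1 gives the exact worst-case rate for a class of deterministic methods that contains residual-based adaptive algorithms with dual-weighted corrections.

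Duality arguments for quasilinear equations give optimal orders for solutions smoother than ours [5], and recent optimality results for adaptive methods concern the energy norm [6]. The examples in [7] show that goal-oriented estimates can be unreliable, but they rest on nonlinear functionals. We are not aware of earlier lower bounds of the present kind. Our construction combines two known ideas: rapid oscillations have nonzero nonlinear averages [8], and a method cannot separate problems that give it the same information [9].

Section 2 describes the setting and Section 3 proves the upper bounds. Section 4 contains the examples and their consequences for the gradient method. Section 5 treats rates in terms of unknowns, and Section 6 concludes.

## 2. Considered parameter estimation problem

Let $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ for the $L^2$ product and $\|\cdot\|_q$ for the $L^q$ norm. Distances in $V$ and the dual norm $\|\cdot\|_{-1}$ refer to $\|\nabla\cdot\|_2$.

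Write $\sigma=\mathrm{id}+\varepsilon\psi$. The field $\psi$ is a gradient and commutes with orthogonal maps. The functions $\psi'$, $\psi''$, $\psi'''$, $|\xi||\psi''(\xi)|$ and $\psi'(\xi)\xi-\psi(\xi)$ are bounded, and

$$\psi(\xi)=|\xi|^2\xi+O(|\xi|^5),\qquad \psi'(\xi)=|\xi|^2I+2\xi\xi^T+O(|\xi|^4),\qquad|\psi''(\xi)|\lesssim|\xi|. \tag{2.1}$$

We assume $0<\varepsilon\le\varepsilon_0$, where the absolute constant $\varepsilon_0$ is fixed in Lemmas 2.1 and 2.2. After these lemmas, constants may depend on $\varepsilon$.

Let $\mathcal H$ be the family of conforming meshes obtained by bisection from the Kuhn triangulation of $\Omega$ [10], and let $h_K=|K|^{1/3}$. The uniform mesh of width $h=2^{-n}$, also denoted by $h$, has six congruent tetrahedra in each dyadic cube of side $h$. Each of them contains a ball of radius $h/5$ around its incenter $x_K$. Until Section 5, $V_h\subset V$ consists of piecewise linear functions.

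**Lemma 2.1.** *Let $W=V$, or $W=V_h$ with $h$ uniform, and let $q\in\{3/2,2,3,6\}$. Let $B$ be a measurable matrix field with $|B-I|\le\varepsilon\sup|\psi'|$, and let $F\in L^2\cap L^q$. If $w\in W$ satisfies $(B\nabla w,\nabla\varphi)=(F,\nabla\varphi)$ for all $\varphi\in W$, then $\|\nabla w\|_q\lesssim\|F\|_q$.*

*Proof:* Let $P:F\mapsto\nabla w$ be the solution operator for $B=I$. For $W=V$, odd reflection gives a periodic problem, so $P$ is bounded in $L^q$ by the Calderón–Zygmund theorem. For $W=V_h$ we use in addition that the Ritz projection is $W^{1,q}$-stable on quasi-uniform meshes of convex polyhedra [11, Corollary 3.2]. As in [12], the identity $\nabla w=P(F-(B-I)\nabla w)$ is then solved by a Neumann series, which converges in $L^2$ and $L^q$ for small $\varepsilon_0$. □

The lemma applies to differences of states, because $\sigma(\nabla u)-\sigma(\nabla\tilde u)=B\nabla(u-\tilde u)$ for such a $B$. It also applies to loads in $L^2$, which are divergences of fields in $H^1\subset L^6$.

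Fix $g\in L^2$. For $v\in V$ let $A[v]=\sigma'(\nabla v)$, and define the adjoint $z[v]\in V$ and the second adjoint $w[v]\in V$ by

$$(A[v]\nabla z[v],\nabla\varphi)=(g,\varphi),\qquad (A[v]\nabla w[v],\nabla\varphi)=(m[v],\nabla\varphi)\qquad\forall\varphi\in V,$$

where $m[v]=\sigma''(\nabla v)(\nabla z[v],\nabla z[v])$. Lemma 2.1 gives, uniformly in $v$,

$$\|\nabla z[v]\|_6\lesssim\|g\|_2,\qquad\|\nabla w[v]\|_3\lesssim\|g\|_2^2. \tag{2.2}$$

Let $u$ and $u_h$ be the state and its Galerkin approximation for a load $f\in L^2$, and let $z_h\in V_h$ be the Galerkin approximation of $z[u_h]$. We set

$$S_0(f,g)=(g,u),\quad S_1(f,g)=(g,z[u]),\quad S_{0,h}(f,g)=(g,u_h),\quad S_{1,h}(f,g)=(g,z_h).$$

By Lemma 2.1, difference quotients of $u(p)$ converge in $W^{1,3}$ to the solution of the linearized equation. Since $A[u]$ is symmetric,

$$\partial_jR_i=\tfrac14\big(S_1(b,g_i+\partial_jb)-S_1(b,g_i-\partial_jb)\big), \tag{2.3}$$

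and the same holds on the discrete level.

Our examples have one parameter and one observation $g$, with $b(p)=f+(p-1)g$. We call such a problem *admissible* if $|C^D|\le2$, $0\le\alpha_{\rm LS}\le1$, and $(f,g)$ belongs to the open set

$$\mathcal U=\{(f,g)\in L^2\times L^2:\ \|f\|_2<1,\ \|g\|_2<1,\ \|g\|_{-1}>1/10\}.$$

This set is not empty, since the first Dirichlet eigenvalue is $3\pi^2$.

**Lemma 2.2.** *For admissible problems we have $\mu\le\hat J''\le\frac98\mu$ on $\mathbb R$, where $\mu\simeq1$ depends only on $g$ and $\alpha_{\rm LS}$. For sufficiently fine uniform meshes, $\hat J_h''\simeq1$ and $S_{1,h}\simeq1$.*

*Proof:* Let $S(p)=(g,u)$ with $u=u(p)$, and put $z=z[u]$, $A=A[u]$. Then

$$S'=(g,z)=(1+O(\varepsilon))\|g\|_{-1}^2,\qquad S''=-\varepsilon\big(\psi''(\nabla u)(\nabla z,\nabla z),\nabla z\big)=O(\varepsilon).$$

The function $y=(p-1)z-u$ satisfies

$$(A\nabla y,\nabla\varphi)=(\sigma(\nabla u)-A\nabla u,\nabla\varphi)-(f,\varphi).$$

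The field $\sigma(\nabla u)-A\nabla u$ is bounded, so $\|\nabla y\|_3\lesssim1$. Replacing one factor $(p-1)\nabla z$ by $\nabla u+\nabla y$ shows that $(p-1)S''=O(\varepsilon)$. Since $|S-C^D|\lesssim1+|p-1|$,

$$\hat J''=(S')^2+\alpha_{\rm LS}+(S-C^D)S''=\|g\|_{-1}^4+\alpha_{\rm LS}+O(\varepsilon).$$

The same computation applies in $V_h$, where the discrete version of $\|g\|_{-1}^2$ differs from it by $O(h^2)$. □

In particular, the minimizers of admissible problems are uniformly bounded.

## 3. Error estimation

In this section constants depend on upper bounds for $\|f\|_2$ and $\|g\|_2$. The first lemma takes the place of the estimates that involve $C_a'$.

**Lemma 3.1. (Linearization)** *Let $u,\tilde u\in V$, $e=u-\tilde u$, and*

$$\mathrm{Res}(\varphi)=(\sigma(\nabla u)-\sigma(\nabla\tilde u),\nabla\varphi),\qquad E=\min\{\|\nabla e\|_2^{4/3},\|\nabla e\|_3^2\}.$$

*Then*

$$|(g,e)-\mathrm{Res}(z[\tilde u])|\lesssim\min\{\|\nabla e\|_2^{5/3},E\},$$

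$$\|\nabla(z[u]-z[\tilde u])\|_2^2+|(g,z[u]-z[\tilde u])+\mathrm{Res}(w[\tilde u])|\lesssim E.$$

*Proof:* We mark the quantities belonging to $\tilde u$ by a tilde. Put

$$T=\sigma(\nabla u)-\sigma(\nabla\tilde u)-\tilde A\nabla e,\qquad T'=A-\tilde A-\sigma''(\nabla\tilde u)\nabla e.$$

We have $|T|+|T'|\lesssim\min\{|\nabla e|,|\nabla e|^2\}$ and $|A-\tilde A|\lesssim\min\{1,|\nabla e|\}$. Hence

$$\|T\|_{6/5}\lesssim\|\nabla e\|_2^{5/3},\qquad\|T\|_{3/2}+\|T'\|_{3/2}+\|A-\tilde A\|_3^2\lesssim E.$$

The first claim follows from (2.2) and

$$(g,e)=(\tilde A\nabla e,\nabla\tilde z)=\mathrm{Res}(\tilde z)-(T,\nabla\tilde z). \tag{3.1}$$

Next, $(A\nabla(z-\tilde z),\nabla\varphi)=-((A-\tilde A)\nabla\tilde z,\nabla\varphi)$. This gives $\|\nabla(z-\tilde z)\|_2^2\lesssim\|(A-\tilde A)\nabla\tilde z\|_2^2\lesssim E$. With $\varphi=z$ it also gives

$$(g,z-\tilde z)=-((A-\tilde A)\nabla\tilde z,\nabla\tilde z)+O\big(\|(A-\tilde A)\nabla\tilde z\|_2^2\big). \tag{3.2}$$

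Finally, by (2.2),

$$((A-\tilde A)\nabla\tilde z,\nabla\tilde z)=(\tilde m,\nabla e)+O(E)=\mathrm{Res}(\tilde w)-(T,\nabla\tilde w)+O(E)=\mathrm{Res}(\tilde w)+O(E).\qquad\square$$

**Lemma 3.2.** *The state satisfies $\|u\|_{H^2}\lesssim1$. On uniform meshes,*

$$\|\nabla(u-u_h)\|_2\lesssim h,\qquad\operatorname{dist}(z[u],V_h)\lesssim h^{2/3},\qquad\operatorname{dist}(w[u],V_h)\lesssim h^{1/3}.$$

*Proof:* Extend all functions by odd reflection. The equations then hold on the torus $(\mathbb R/2\mathbb Z)^3$. Let $D_\tau v=v(\cdot+\tau)-v$ with $|\tau|\le1$.

Testing the differenced state equation with $D_\tau u$ gives $\|D_\tau\nabla u\|_2\lesssim|\tau|\|f\|_2$. This proves the $H^2$ bound, and Céa's lemma gives the first estimate. Since $\sigma'$ and $\sigma''$ are bounded and Lipschitz continuous,

$$\|D_\tau A\|_t+\|D_\tau\sigma''(\nabla u)\|_t\lesssim|\tau|^{2/t}\qquad(t\ge2).$$

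The differenced adjoint equation yields

$$\|D_\tau\nabla z\|_2\lesssim|\tau|\|g\|_2+\|D_\tau A\|_3\|\nabla z\|_6\lesssim|\tau|^{2/3}.$$

Interpolating between $L^2$ and $L^6$ gives $\|D_\tau\nabla z\|_3\lesssim|\tau|^{1/3}$. Therefore

$$\|D_\tau\nabla w\|_2\lesssim\|D_\tau\sigma''(\nabla u)\|_6\|\nabla z\|_6^2+\|D_\tau\nabla z\|_3\|\nabla z\|_6+\|D_\tau A\|_6\|\nabla w\|_3\lesssim|\tau|^{1/3}.$$

If $\|D_\tau\nabla v\|_2\lesssim|\tau|^\theta$, the radial mollification $v^h$ at scale $h$ is odd and satisfies $\|\nabla(v-v^h)\|_2+h\|\nabla^2v^h\|_2\lesssim h^\theta$. Its nodal interpolant gives the remaining two estimates. □

**Theorem 3.1.** *For linear elements on uniform meshes,*

$$|S_0-S_{0,h}|\lesssim h^{5/3},\qquad|S_1-S_{1,h}|\lesssim h^{4/3}. \tag{3.3}$$

*If the functional (1.2) is strongly convex and $h$ is small, the stationary points $p_h^*$ of $\hat J_h$ in any fixed bounded set satisfy*

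$$\|p^*-p_h^*\|\lesssim h^{5/3}+\|R(p^*)\|\,h^{4/3}.$$

*Proof:* Apply Lemma 3.1 to the pair $(u_h,u)$. Galerkin orthogonality gives $|\mathrm{Res}(\varphi)|\lesssim h\operatorname{dist}(\varphi,V_h)$, and $E\lesssim h^{4/3}$. Lemma 3.2 then yields the first bound in (3.3), as well as $|(g,z[u_h]-z[u])|\lesssim h^{4/3}$. The second bound follows because

$$(g,z[u_h]-z_h)\simeq\operatorname{dist}(z[u_h],V_h)^2\lesssim h^{4/3}+E.$$

By (2.3) and (3.3), $\|\nabla\hat J(p)-\nabla\hat J_h(p)\|\lesssim h^{5/3}+\|R(p)\|h^{4/3}$ on bounded sets. We take $p=p_h^*$ and use strong convexity. Since $\|R(p_h^*)\|\le\|R(p^*)\|+C\|p^*-p_h^*\|$, the last term can be absorbed for small $h$. □

For $f\in L^2$ and a piecewise constant field $G$, let

$$\rho_h(f,G)^2=\sum_K\Big(h_K^2\|f\|_{L^2(K)}^2+h_K\|[G\cdot n]\|^2_{L^2(\partial K\setminus\partial\Omega)}\Big).$$

We use two standard facts [13]. If the functional $\varphi\mapsto(f,\varphi)-(G,\nabla\varphi)$ vanishes on $V_h$, its dual norm is $\lesssim\rho_h(f,G)$. On uniform meshes,

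$$\rho_h(f,G)\lesssim h\|f\|_2+\|G-\bar G\|_2\qquad\text{if }\bar G=0\text{ or }-\operatorname{div}\bar G=f. \tag{3.4}$$

Let $m_h=\sigma''(\nabla u_h)(\nabla z_h,\nabla z_h)$, and let $w_h\in V_h$ be the Galerkin solution with coefficient $A[u_h]$ and right-hand side $(m_h,\nabla\varphi)$. We define

$$\rho_u=\rho_h(f,\sigma(\nabla u_h)),\qquad\rho_z=\rho_h(g,A[u_h]\nabla z_h),\qquad\rho_w=\rho_h(0,A[u_h]\nabla w_h-m_h).$$

**Proposition 3.1.** *On every mesh of $\mathcal H$, with $\rho=\rho_u+\rho_z+\rho_w$ and $\Lambda=1+\|\nabla z_h\|_6$,*

$$|S_0-S_{0,h}|+|S_1-S_{1,h}|\lesssim\Lambda^{3/2}(\rho^{4/3}+\rho^2).$$

*Proof:* Apply Lemma 3.1 to $(u,u_h)$. We have $E\lesssim\rho_u^{4/3}$ and $|\mathrm{Res}(\varphi)|\lesssim\rho_u\operatorname{dist}(\varphi,V_h)$. Moreover, $\|\nabla(z[u_h]-z_h)\|_2\lesssim\rho_z$ and $|(g,z[u_h]-z_h)|\lesssim\rho_z^2$. It remains to note that

$$\|\nabla(w[u_h]-w_h)\|_2\lesssim\rho_w+\Lambda\|\nabla(z[u_h]-z_h)\|_3\lesssim\rho_w+\Lambda^{3/2}\rho_z^{1/2}.\qquad\square$$

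## 4. Lower bounds and the perturbed gradient method

We place an oscillation that the discrete problem cannot see in a small cube on which the adjoint is steep.

Let $x_0$ be the center of $\Omega$, and let $\mathcal F$ be the set of smooth odd periodic functions that are constant near $x_0$. For $u_0,z_0\in\mathcal F$ we put

$$f_0=-\operatorname{div}\sigma(\nabla u_0),\qquad g_0=-\operatorname{div}(A[u_0]\nabla z_0).$$

These pairs are dense in $L^2\times L^2$. Indeed, flattening a smooth function on a ball of radius $t$ changes it by $O(t^{1/2})$ in $H^2$, so $\mathcal F$ is dense in $H^2\cap V$. Both operators map $H^2\cap V$ continuously onto $L^2$.

Fix $u_0,z_0\in\mathcal F$, a number $\gamma>0$, and $\chi\in C_c^\infty(\mathbb R^3)$ with $\chi(x)=x_1$ on $[0,1]^3$. Constants may now depend on these choices. For dyadic $r$ let

$$D=x_0+(0,r)^3,\qquad\zeta(x)=\gamma r^{1/2}\chi\Big(\frac{x-x_0}r\Big),\qquad g=g_0-\Delta\zeta.$$

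We take $r\le r_0$, so that $u_0$ and $z_0$ are constant near $\operatorname{supp}\zeta$. Then $\|g-g_0\|_2=\gamma\|\Delta\chi\|_2$, and $\bar z:=z[u_0]=z_0+\zeta$ satisfies

$$\nabla\bar z=\gamma r^{-1/2}e_1\text{ on }D,\quad|\nabla\bar z|\lesssim r^{-1/2},\quad|\nabla u_0||\nabla\bar z|^2\lesssim1,\quad\|\bar z\|_{H^2}\lesssim1. \tag{4.1}$$

Define

$$I_0(\Phi)=\int|\nabla\Phi|^2\partial_1\Phi,\qquad I_1(\Phi)=\int\big(|\nabla\Phi|^2+2(\partial_1\Phi)^2\big).$$

**Lemma 4.1.** *Let $\Phi\in C_c^\infty(D)$ with $|\nabla\Phi|\le\delta\le1$, and let $f=f_0-\Delta\Phi$. Uniformly in $r$, $\delta$ and $\Phi$,*

$$S_0(f,g)-S_0(f_0,g)=-\varepsilon\gamma r^{-1/2}I_0(\Phi)+O(\delta^5r^{5/2}),$$

$$S_1(f,g)-S_1(f_0,g)=-\varepsilon\gamma^2r^{-1}I_1(\Phi)+O(\delta^3r^2).$$

*Proof:* Write the state for $f$ as $u=u_0+\Phi+v$. Since $\nabla u_0=0$ on $D$,

$$(\sigma(\nabla u)-\sigma(\nabla u_0+\nabla\Phi),\nabla\varphi)=-\varepsilon(\psi(\nabla\Phi),\nabla\varphi).$$

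Lemma 2.1 and (2.1) give

$$\|\nabla v\|_2\lesssim\delta^3r^{3/2},\qquad\|\nabla v\|_1\le\|\nabla v\|_{3/2}\lesssim\delta^3r^2. \tag{4.2}$$

We use (3.1) with $\tilde u=u_0$. Here $\mathrm{Res}(\bar z)=(\nabla\Phi,\nabla\bar z)=0$, because $\nabla\bar z$ is constant on $D$. On $D$ we have $T=\varepsilon\psi(\nabla\Phi+\nabla v)$, and elsewhere $|T|\lesssim|\nabla v|^2$. Thus

$$\big|T-\varepsilon|\nabla\Phi|^2\nabla\Phi\big|\lesssim1_D(\delta^5+\delta^2|\nabla v|)+|\nabla v|^2.$$

By (4.2), the right-hand side has integral $O(\delta^5r^3)$. With (4.1) this proves the first formula.

For the second formula let $B=A[u]-A[u_0]$. By (2.1),

$$\big|B-\varepsilon(|\nabla\Phi|^2I+2\nabla\Phi\nabla\Phi^T)\big|\lesssim1_D(\delta^4+\delta|\nabla v|)+|\nabla v|^2+|\nabla u_0||\nabla v|.$$

From (4.1) and (4.2) we obtain

$$(B\nabla\bar z,\nabla\bar z)=\varepsilon\gamma^2r^{-1}I_1(\Phi)+O(\delta^4r^2+\|\nabla v\|_1).$$

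Also $|B|\lesssim\delta^21_D+|\nabla v|$, so $\|B\nabla\bar z\|_2^2\lesssim\delta^4r^2$. We conclude by (3.2). □

We put $\beta_0=5/3$ and $\beta_1=4/3$.

**Lemma 4.2.** *Let $i\in\{0,1\}$, and fix a sufficiently small $\delta>0$. For every sufficiently fine uniform mesh there are $f$ and $g$ with $\|f-f_0\|_2\lesssim\delta$ and $\|g-g_0\|_2=\gamma\|\Delta\chi\|_2$ such that*

$$|S_i-S_{i,h}|\ge c\,h^{\beta_i},\qquad\rho_u+\rho_z\le Ch,$$

*where $c,C>0$ do not depend on $h$.*

*Proof:* Choose a smooth $\phi$ supported in the open ball of radius $1/5$, with $|\nabla\phi|\le1$ and $I_0(\phi)\ne0$. A product $a(x_1)d(x_2,x_3)$ with $\int(a')^3\ne0$ and $\int d^3\ne0$ will do after scaling. Take a dyadic $r\in(h^{2/3}/2,h^{2/3}]$ and set

$$\Phi(x)=\delta h\sum_{K\subset D}\phi\Big(\frac{x-x_K}h\Big).$$

Then $\|\Delta\Phi\|_2\simeq\delta r^{3/2}/h\simeq\delta$, $I_0(\Phi)=6\delta^3r^3I_0(\phi)$ and $I_1(\Phi)=6\delta^2r^3I_1(\phi)$. For small $\delta$, Lemma 4.1 shows that the values of $S_i$ for the loads $f_0$ and $f_0-\Delta\Phi$ differ by at least $2ch^{\beta_i}$.

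Each summand of $\Phi$ is supported inside one element, so $(\nabla\Phi,\nabla\varphi)=0$ for all $\varphi\in V_h$. The two loads therefore have the same $u_h$ and $z_h$, and one of them has the claimed error.

For both loads, $\rho_u\lesssim h$ by (3.4) and Lemma 3.2. To bound $\rho_z$, note that $u_h$ is the Galerkin approximation of the smooth function $u_0$. Lemma 2.1, applied to the difference between $u_h$ and the interpolant of $u_0$, gives $\|\nabla(u_h-u_0)\|_3\lesssim h$. Lemma 3.1 then gives $\|\nabla(z[u_h]-\bar z)\|_2\lesssim h$. By (4.1) and Céa's lemma, $\|\nabla(z[u_h]-z_h)\|_2\lesssim h$. Now (3.4) with $\bar G=A[u_h]\nabla z[u_h]$ yields $\rho_z\lesssim h$. □

**Remark 4.1.** For $u_0=0$ we get $u_h=0$ and $w_h=0$, hence $\rho_w=0$. Also $\Lambda\lesssim1$ by Lemma 2.1. So the power $4/3$ in Proposition 3.1 cannot be increased. The case $i=0$ shows that the $L^2$ error of the state has worst-case order $h^{5/3}$, although $u\in H^2$.

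For $(f,g)\in\mathcal U$ and $i\in\{0,1\}$, let $P_i(f,g)$ be the admissible problem with

$$C^D=S_0(f,g)+i,\qquad\alpha_{\rm LS}=i\,S_1(f,g).$$

Its minimizer is $p^*=1$, and its residual there is $-i$.

**Theorem 4.1.** *Let $i\in\{0,1\}$. Consider linear elements on uniform meshes, with the estimators evaluated at $p_h^*$.*

*(a) For every small $h$ there is a pair $(f,g)\in\mathcal U$ such that $P_i(f,g)$ satisfies*

$$|p^*-p_h^*|\gtrsim h^{\beta_i},\qquad\rho_u+\rho_z\lesssim h.$$

*(b) For all $(f,g)$ in a dense $G_\delta$ subset of $\mathcal U$, the problem $P_i(f,g)$ satisfies, for infinitely many $h$,*

$$|p^*-p_h^*|\gtrsim h^{\beta_i}/|\log h|,\qquad\rho_u+\rho_z\lesssim h|\log h|.$$

*Proof:* By Lemma 2.2, $|p^*-p_h^*|\simeq|\hat J_h'(1)|$, and

$$\hat J_h'(1)=(S_{0,h}-S_0)S_{1,h}+i\,(S_1-S_{1,h}).$$

For $i=0$ this is comparable to $|S_0-S_{0,h}|$ in modulus. For $i=1$ it equals $S_1-S_{1,h}+O(h^{5/3})$ by (3.3).

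By Lemma 2.1, $\nabla u_h$ is Lipschitz continuous in $p$ with values in $L^6$, and $A[u_h]\nabla z_h$ with values in $L^2$, uniformly in $h$. By (3.4), the seminorms $\rho_u$ and $\rho_z$ change by $O(|p_h^*-1|)=O(h^{4/3})$ between $1$ and $p_h^*$. Part (a) now follows from Lemma 4.2, with $(f_0,g_0)\in\mathcal U$ and small $\gamma$ and $\delta$.

For (b), let $\mathcal U_n$ be the set of $(f,g)\in\mathcal U$ for which some uniform mesh with $h\le1/n$ satisfies, at $p=1$,

$$|S_i-S_{i,h}|>h^{\beta_i}/|\log h|,\qquad\rho_u+\rho_z<h|\log h|.$$

For fixed $h$ these quantities are continuous in $(f,g)$, so $\mathcal U_n$ is open. It is dense by Lemma 4.2 and the density of the pairs $(f_0,g_0)$. Baire's theorem applies to $\bigcap_n\mathcal U_n$. □

We return to the gradient method of [1]. It stops when $\eta_h+|\hat J_h'|\le\sqrt{2\mu\,\mathrm{tol}}$, and this is meant to guarantee $\hat J-\hat J(p^*)\le\mathrm{tol}$. In our examples the tangent and adjoint solutions coincide. The estimator [1, (3.5)] therefore satisfies $\eta_h\lesssim(\rho_u+\rho_z)^2$, whatever finite number is used for $C_a'$.

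**Corollary 4.1.** *Let $\eta_h\lesssim(\rho_u+\rho_z)^2$, and take $P_1(f,g)$ and the meshes from Theorem 4.1(b). Then $|\hat J'(p_h^*)-\hat J_h'(p_h^*)|/\eta_h\to\infty$. The stopping test accepts $p_h^*$ with $\mathrm{tol}=Ch^4|\log h|^4$, although*

$$\hat J(p_h^*)-\hat J(p^*)\gtrsim h^{8/3}|\log h|^{-2}.$$

*Proof:* We have $\hat J_h'(p_h^*)=0$ and $\eta_h\lesssim h^2|\log h|^2$. The lower bounds follow from Theorem 4.1(b) and strong convexity. □

## 5. Rates in terms of unknowns

From now on $V_h$ has degree $k\ge1$, and $1/3\le s\le k/3$. Let $\Pi_K$ be the $L^2(K)$ projection onto polynomials of degree $k-1$. Set

$$\mathcal E_h(f)=\operatorname{dist}((-\Delta)^{-1}f,V_h)+\Big(\sum_Kh_K^2\|f-\Pi_Kf\|_{L^2(K)}^2\Big)^{1/2},\qquad|f|_s=\sup_{N\ge6}N^s\min_{\#h\le N}\mathcal E_h(f).$$

This defines the usual approximation class for the Poisson problem, and overlays of meshes give $|f_1+f_2|_s\lesssim|f_1|_s+|f_2|_s$ [14]. Let $\mathcal D_s$ be the set of admissible problems with $|f|_s+|g|_s\le C_s$.

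A *method of cost $N$* is deterministic. It knows $g$, $C^D$ and $\alpha_{\rm LS}$, and it may perform arbitrary computations. It learns about $f$ in two phases.

1. It adaptively chooses at most $N$ simplices $K$ of the bisection tree. For each it receives $\|f\|_{L^2(K)}$, $\int_Kfg$, and the moments of $f$ on $K$ up to degree $k$.
2. It then chooses at most $N$ bounded linear functionals, all at once, and receives their values at $f$.

Finally it returns a number $\hat p$.

The first phase determines all discrete states and adjoints. It also determines the residual indicators, in the form with separate data oscillation if $k\ge2$. So it covers the algorithm of [1] with any deterministic marking based on these indicators, where $N$ is the sum of the sizes of the meshes used. The second phase allows dual-weighted corrections with exact dual solutions. For $\varepsilon=0$, the algorithm of [2, Theorems 8 and 14] uses only the first phase and converges like $N^{-2s}$.

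**Theorem 5.1.** *Let $\beta=\max\{s+1/3,\,4s/3\}$, and let $C_s$ be sufficiently large. Then*

$$\inf_{\text{methods of cost }N}\ \sup_{\mathcal D_s}\ |\hat p-p^*|\simeq N^{-\beta}.$$

*One functional in the second phase suffices for the upper bound.*

**Remark 5.1.** We have $\beta<2s$ exactly when $s>1/3$. For $s=k/3$, quadratic elements are limited to $N^{-1}$ instead of $N^{-4/3}$, and cubic elements to $N^{-4/3}$ instead of $N^{-2}$.

The lower bound needs the following estimate.

**Lemma 5.1.** *Let $U\in C_c^\infty(\Omega)$ be supported in a ball of radius $\lesssim r$. Suppose $\ell\le r\le1$ and $|\nabla^jU|\lesssim a\ell^{1-j}$ for $2\le j\le k+1$. Then*

$$\|\Delta U\|_2+|\Delta U|_s\lesssim ar^{3/2}\big((r/\ell)^{3s}+1/\ell\big).$$

*Proof:* The $L^2$ bound is immediate. For dyadic $H\le1$, bisect the elements meeting the ball until their size is at most $H$. By [10], the size of the conforming mesh is bounded by a constant times the total number of marked elements. It is thus $\lesssim n_H:=1+|\log H|+(r/H)^3$. Interpolation gives

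$$\mathcal E_h(\Delta U)\lesssim ar^{3/2}(H/\ell)\min\{1,H/\ell\}^{k-1}.$$

Multiply by $n_H^s$. We have $H(1+|\log H|)^s\lesssim1$. Since $1\le3s\le k$, the term containing $(r/H)^{3s}$ is largest at $H=\ell$. As $n_{H/2}\lesssim n_H$, these meshes suffice for the supremum over $N$. □

*Proof of Theorem 5.1, lower bound:* In Section 4 take $u_0=0$, and choose $z_0$ and $\gamma$ such that $(0,g)\in\mathcal U$ for all $r\le r_0$. Then $g=0$ on $D$. Lemma 5.1, applied to $\zeta$ with $\ell=r$ and $a=r^{-1/2}$, and the smoothness of $z_0$ give $|g|_s\lesssim1$. We set $C^D=1$ and $\alpha_{\rm LS}=S_1(0,g)$.

With a small constant $\delta_0$, choose $\delta$ and dyadic numbers $\ell\le r\le r_0$ such that

$$r\simeq\max\{N^{1/3-s},N^{-2s/3}\},\qquad\delta=\delta_0\min\{1,N^{(s-1)/2}\},\qquad4N\le M:=6(r/\ell)^3\le32N.$$

Then

$$\delta r^{3/2}\simeq\delta_0N^{-s},\qquad\delta r^{3/2}/\ell\lesssim\delta_0,\qquad\delta^2r^2\simeq\delta_0^2N^{-\beta}. \tag{5.1}$$

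We call the $M$ elements of the uniform mesh $\ell$ that lie in $D$ *cells*.

Choose a smooth $\phi_1\ne0$ with $|\nabla\phi_1|\le1/2$ and vanishing moments up to degree $k$. Let $\phi_2$ be a translate of $2^{-1/2}\phi_1(2\,\cdot)$. We arrange that the two supports are disjoint and lie in the open ball of radius $1/5$. Scaling gives

$$\|\Delta\phi_2\|_2=\|\Delta\phi_1\|_2,\qquad I_1(\phi_2)=\tfrac14I_1(\phi_1).$$

For $\lambda\in[-1,1]^M$ define $a_K$ and $c_K$ by

$$a_K-c_K=\lambda_K,\qquad a_K+c_K=\operatorname{sgn}(\lambda_K)\sqrt{2-\lambda_K^2},$$

with $\operatorname{sgn}0=1$. Then $a_K^2+c_K^2=1$ and $a_K^2-c_K^2\ge|\lambda_K|$. Summing over the cells, put

$$\Phi^+=\delta\ell\sum_K(a_K\phi_1+c_K\phi_2)\Big(\frac{\cdot-x_K}\ell\Big),\qquad\Phi^-=\delta\ell\sum_K(c_K\phi_1+a_K\phi_2)\Big(\frac{\cdot-x_K}\ell\Big),$$

and $f^\pm=-\Delta\Phi^\pm$. By Lemma 5.1 and (5.1), both problems belong to $\mathcal D_s$ for small $\delta_0$. The difference $f^+-f^-$ is linear in $\lambda$.

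Run the method for $\lambda=0$. A queried simplex is either a union of elements of the mesh $\ell$, or it lies strictly inside one of them. In the first case the answers do not depend on $\lambda$ or on the sign $\pm$. At most $N$ cells contain a simplex of the second kind, and for these we require $\lambda_K=0$. The first phase is then the same for $f^+$, $f^-$ and the original run, and it leads to the same functionals.

We require in addition that these functionals vanish at $f^+-f^-$. Altogether this imposes at most $2N$ homogeneous linear equations on $\lambda$. Let $\lambda$ be an extreme point of the resulting section of the cube $[-1,1]^M$. At least $M-2N\ge M/2$ of its coordinates have modulus one. The method returns the same $\hat p$ for $f^+$ and $f^-$.

With $Y=M\delta^2\ell^3I_1(\phi_1)\simeq\delta^2r^3$, we have

$$0\le I_1(\Phi^-)\le Y,\qquad I_1(\Phi^+)-I_1(\Phi^-)\ge\tfrac38Y.$$

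Since $S_0(0,g)=0$, Lemma 4.1 gives

$$x_\pm:=\hat J_\pm'(1)=(S_0(f^\pm,g)-1)S_1(f^\pm,g)+\alpha_{\rm LS}=\varepsilon\gamma^2r^{-1}I_1(\Phi^\pm)+O(\delta^3r^2).$$

For small $\delta_0$ it follows that $|x_+-x_-|\ge|x_-|/4$ and $|x_+-x_-|\gtrsim\delta^2r^2$.

By Lemma 2.2, the minimizers are $p_\pm^*=1-x_\pm/j_\pm$, where $j_\pm\in[\mu,\frac98\mu]$ with the same $\mu$. Therefore

$$|p_+^*-p_-^*|\ge\frac{|x_+-x_-|-|x_-|/8}{j_+}\gtrsim\delta^2r^2\simeq N^{-\beta}.$$

The method errs by at least half of this on one of the two problems. □

*Proof of Theorem 5.1, upper bound:* We use thresholding, as in [15], with two criteria. Let $d_K=\|f-\Pi_Kf\|_{L^2(K)}$, which the first phase determines. Given $n\ge6$, we start from the initial mesh and bisect, without closure, every $K$ with

$$h_K^2d_K^2>n^{-2s-1}\qquad\text{or}\qquad h_Kd_K^2>n^{-s-1}. \tag{5.2}$$

To count these simplices, take a mesh with at most $n$ elements $K'$ such that $\sum h_{K'}^2d_{K'}^2\lesssim n^{-2s}$. At most $n$ simplices strictly contain an element of this mesh. For the other simplices of a fixed size $H$,

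$$\sum_{h_K=H}d_K^2\le\sum_{h_{K'}\ge H}d_{K'}^2\lesssim\min\{1,n^{-2s}H^{-2}\}.$$

Summing over the geometric sequence of sizes gives $\sum h_K^2d_K^2\lesssim n^{-2s}$ and $\sum h_Kd_K^2\lesssim n^{-s}$ for all these simplices together. So only $O(n)$ simplices satisfy (5.2), and we may take $n\simeq N$.

On the final partition let $\tilde f|_K=\Pi_Kf$. Solving a Neumann problem on each $K$ gives a field $F$ with $(f-\tilde f,\varphi)=(F,\nabla\varphi)$ for all $\varphi\in V$, and

$$\|F\|_{L^2(K)}\lesssim h_Kd_K,\qquad\|F\|_{L^3(K)}\lesssim h_K^{1/2}d_K.$$

Since (5.2) fails on the final partition, $\|F\|_2\lesssim n^{-s}$ and $\|F\|_3^2\lesssim n^{-s-1/3}$.

The problem with load $\tilde f$ is admissible and fully known to the method. We mark its quantities by a tilde. By Lemma 2.1, the states $u(p)$ and $\tilde u(p)$ satisfy $E\lesssim n^{-\beta}$ for every $p$. We apply Lemma 3.1 with $\mathrm{Res}(\varphi)=(F,\nabla\varphi)$ and use $\beta\le2s$. On bounded intervals this gives

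$$\hat J'(p)=\tilde J'(p)+(f-\tilde f,W(p))+O(n^{-\beta}),\qquad W=\tilde S_1\tilde z-(\tilde S_0-C^D)\tilde w. \tag{5.3}$$

The map $p\mapsto W(p)\in V$ is bounded and Lipschitz continuous on such intervals. Indeed, Lemma 2.1 and Hölder's inequality show successively that $\nabla\tilde u$ is Lipschitz continuous in $L^6$, $\nabla\tilde z$ in $L^3$, and $\tilde m$ and $\nabla\tilde w$ in $L^2$.

Let $\tilde p$ minimize $\tilde J$. The method measures $(f,W(\tilde p))$ and returns the solution $\hat p$ of

$$\tilde J'(\hat p)=-(f-\tilde f,W(\tilde p)).$$

Then $|\hat p-\tilde p|\lesssim n^{-s}$, and (5.3) yields $|\hat J'(\hat p)|\lesssim n^{-\beta}+n^{-2s}$. Strong convexity concludes the proof. □

## 6. Conclusion

The quadratic estimates of [1] do not extend to gradient-dependent diffusion with $L^2$ data in three dimensions, however weak the nonlinearity in (1.1). The exponent $2$ becomes $4/3$ on uniform meshes, or $5/3$ for vanishing residual. This does not contradict [1], but it shows that the hypothesis on $C_a'$ cannot be replaced by smoothness of the flux. For data approximable at a rate $s>1/3$, no method of the type considered in Section 5 recovers the rate $2s$ in the worst case.

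The statement for fixed data, Theorem 4.1(b), concerns uniform meshes. Theorem 5.1 allows arbitrary refinement, but its hard problems depend on $N$ and on the method. Its classes are defined through the data, so it does not exclude rate optimality relative to the less regular adjoints $z[u]$ and $w[u]$. Its upper bound counts information only, and we do not know whether a finite element method attains it with proportional work. Two space dimensions and randomized methods are not treated here.
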